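# Noisy Subgradient Descent Is Nearly as Private as the Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential mechanism requires only that one user change the *values* of an objective function by at most some $\Delta$. Privacy analyses of gradient methods require that one user barely change its *gradients*, which fails already for piecewise affine objectives. We show that the first condition suffices for every convex Lipschitz objective. The noisy subgradient method, run at inverse temperature $\beta$ with small steps and any bounded unbiased subgradients, has an $(\epsilon,\delta)$-differentially private last iterate with $\epsilon=\tilde O(\beta\Delta)$. The number of iterations enters only through logarithmic factors, and no smoothness, bounded domain or mixing is assumed. In dimension $d$ the method attains suboptimality $\tilde O(d\Delta/\epsilon)$. For a maximum of $m$ affine functions with private offsets, choosing the subgradients by the exponential mechanism gives $\tilde O(\Delta\sqrt{d\log m}/\epsilon)$. A lower bound shows that both rates are optimal up to logarithmic factors.

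## 1 Introduction

Operators of power grids, transport networks and markets make decisions by solving optimization problems whose coefficients come from users. The decision is public, and it can reveal those coefficients. Differential privacy [12] limits this leakage by requiring that no single user have much influence on the distribution of the decision.

There are two standard ways to minimize a convex function $f$ privately. The *exponential mechanism* [20] samples from the density proportional to $e^{-\beta f}$. If one user changes $f$ by at most $\Delta$ at every point, its privacy loss is at most $2\beta\Delta$ and its suboptimality is $O(d/\beta)$. However, the guarantee concerns an exact sample, and implementations rely on samplers with proved accuracy [5, 15]. *Noisy gradient descent* is simpler to run, but its analysis requires that one user have little effect on the gradient.

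Han, Topcu and Pappas [17] studied a class of problems on which these two requirements differ sharply. Their objective is a maximum of affine functions with private offsets. A tiny change in the offsets can change the active piece, and with it the entire subgradient. They chose each subgradient by the exponential mechanism and divided the privacy budget among the iterations, following the approach of Hsu et al. [18] to linear programs. In their experiments this method outperformed the alternatives and was insensitive to the number of iterations, although the privacy term in their bound grows linearly with that number. They asked why the method works so well, and whether iterative private optimization extends to more general convex problems.

Several authors have since shown that hiding the intermediate iterates improves privacy. Feldman et al. [14] proved this for smooth convex losses. Bounds independent of the number of iterations were obtained by Chourasia et al. [10] under strong convexity and by Altschuler and Talwar [1] on bounded domains. Chien and Li [9], Bravo et al. [7] and Bertazzi et al. [6] weakened the smoothness or convexity assumptions, while Annamalai [2] showed that general nonconvex losses permit no such improvement. These upper bounds all measure the influence of a user through gradients. For piecewise affine objectives, that influence is as large as the gradient itself.

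Our main result removes the assumption on gradient sensitivity. For any convex Lipschitz objective whose values have sensitivity $\Delta$, the last iterate of the noisy subgradient method is as private as the exponential mechanism at the same temperature, up to logarithmic factors and an additive $\delta$. This gives an affirmative answer to the second question of [17]. Toward the first, we show that the subgradient rule of [17] becomes nearly optimal once Gaussian noise is added and the iterates are hidden.

The proof steers one run onto another by shifting its noise. This device is due to [3, 14], and the closest earlier analysis is that of Bravo et al. [7], who obtain a logarithmic cost for nonsmooth steps. Applied directly, it gives a privacy loss of order $\sqrt{\beta\Delta}$. The new step is a self-bounding argument: two runs can drift apart only to the extent that their *distributions* already differ. This reduces the loss to order $\beta\Delta$ in total variation, and a restart argument converts that bound into differential privacy.

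## 2 Problem statement

### 2.1 Differential privacy

Databases are denoted by $D$, and a symmetric adjacency relation describes the changes that one user can cause.

**Definition 1.** A randomized mechanism $M$ is *$(\epsilon,\delta)$-differentially private* if, for all adjacent $D,D'$ and all measurable sets $S$,
$$\mathbb P(M(D)\in S)\le e^{\epsilon}\,\mathbb P(M(D')\in S)+\delta .$$

Throughout, $0<\epsilon\le1$ and $0<\delta<1$. The norm $\|\cdot\|$ is Euclidean, and $\mathrm{TV}(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$.

### 2.2 Problem statement

Let $\mathcal P\subseteq\mathbb R^d$ be a public, nonempty, closed convex set, and let $\Pi$ be the projection onto it. Each database determines a convex function $f_D\colon\mathcal P\to\mathbb R$. We assume that for adjacent databases
$$|f_D(x)-f_{D'}(x)|\le\Delta\qquad\text{for all }x\in\mathcal P.\tag{1}$$

The function is accessed through a *subgradient oracle*. Given $x\in\mathcal P$, the oracle uses fresh randomness to return a vector $g$ with $\|g\|\le G$. The law of $g$ depends measurably on $x$, and its mean $\bar g_D(x)$ satisfies
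$$f_D(y)\ge f_D(x)+\bar g_D(x)^T(y-x)\qquad\text{for all }y\in\mathcal P.\tag{2}$$
In particular, $f_D$ is $G$-Lipschitz. Deterministic oracles are allowed. *No relation is assumed between the oracles of different databases.*

**Problem 2.** Using only such an oracle, output an $(\epsilon,\delta)$-differentially private point $x\in\mathcal P$ with small expected suboptimality $\mathbb E f_D(x)-f_{\rm opt}$, where $f_{\rm opt}=\min_{\mathcal P}f_D$.

### 2.3 Convex problems with sensitive subgradients

In each of the following examples, (1) holds although one user can change a subgradient by an amount of order $G$.

**Example 3 (Piecewise affine objectives [17]).** Let
$$f_D(x)=\max_{i=1,\dots,m}\{a_i^Tx+b_i\},\tag{3}$$
where the slopes $a_i$ are public and $D=b$. Two databases are adjacent if $\|b-b'\|_\infty\le\Delta$. Here $G=\max_i\|a_i\|$.

**Example 4 (Worst-group risk).** Let $f_D$ be the largest of the average losses of several groups, each containing at least $N$ users. If the losses are convex, $G$-Lipschitz and take values in $[0,1]$, replacing one user's loss gives $\Delta=1/N$. That user can nevertheless determine which group is worst.

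**Example 5 (Resource allocation).** Let $-f_D(x)$ be the largest total utility obtainable by dividing a resource bundle $x$ among agents with concave utilities in $[0,1]$. Then $\Delta=1$. The negative subgradients are market-clearing prices, which we assume bounded and which one agent can cause to jump.

## 3 Useful tools

This section collects the standard facts used later. The first is Pinsker's inequality, $\mathrm{TV}(\mu,\nu)\le\sqrt{\mathrm{KL}(\mu\|\nu)/2}$.

**Lemma 6 (Azuma–Hoeffding).** Let $M$ be a finite sum of martingale differences. Suppose that, conditionally on the past, the $j$th difference lies in an interval of deterministic length $c_j$. Then $\mathbb P(M>z)\le\exp(-2z^2/\sum_jc_j^2)$ for $z>0$.

The next lemma bounds the cost of shifting Gaussian noise adaptively. Consider a sequential experiment in which standard Gaussian vectors $\xi_0,\dots,\xi_{n-1}$ are interleaved with other random draws. Each $\xi_t$ is independent of everything before it, and $u_t$ is a bounded vector determined before $\xi_t$ is drawn.

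**Lemma 7 (Change of measure).** There is a probability measure $\mathbb Q$ under which each $\xi_t+u_t$ is a standard Gaussian independent of the past, while all other draws keep their conditional laws. Moreover:

(a) $\mathrm{TV}(\mathbb P,\mathbb Q)\le\frac12\big(\mathbb E\sum_t\|u_t\|^2\big)^{1/2}$.

(b) If $L\ge1$ and $\sum_t\|u_t\|^2\le\epsilon^2/(8L)$ surely, then $\mathbb P(E)\le e^\epsilon\mathbb Q(E)+e^{-L}$ for every event $E$.

*Proof.* Define $\mathbb Q$ by changing the conditional mean of $\xi_t$ to $-u_t$. Then
$$\ln\frac{d\mathbb P}{d\mathbb Q}=\sum_tu_t^T\xi_t+\frac12\sum_t\|u_t\|^2 .$$
Taking expectations and applying Pinsker's inequality gives (a). In (b), the first sum is sub-Gaussian with variance parameter $\epsilon^2/(8L)$, so it exceeds $\epsilon/2$ with probability at most $e^{-L}$. The second term is at most $\epsilon/2$. ∎

## 4 Privacy-preserving mechanisms

This section states the mechanism and its guarantees, proves the privacy guarantee in two stages, and then specializes to piecewise affine objectives.

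### 4.1 The noisy subgradient method

> **Algorithm 1. Noisy subgradient method.**
>
> 1. Choose a public point $x_0\in\mathcal P$, a step size $\eta>0$, an inverse temperature $\beta>0$ and a number of iterations $n$. Set $\sigma^2=2\eta/\beta$.
> 2. For $t=0,\dots,n-1$, obtain $g_t$ from the oracle at $x_t$, draw $\xi_t\sim\mathcal N(0,I_d)$, and set
> $$x_{t+1}=\Pi(x_t-\eta g_t+\sigma\xi_t).$$
> 3. Output $x_n$ only.

Fix an integer $k\ge1$, which serves as a bound on the number of iterations, and define
$$\theta=\beta\Delta,\qquad\kappa=2\beta\eta G^2,\qquad H=1+\ln k,\qquad L=\lceil\ln(6H/\delta)\rceil .$$
For comparison, the exponential mechanism at inverse temperature $\beta$ is $(2\theta,0)$-differentially private.

**Theorem 8 (Main theorem).** Suppose that (1) and (2) hold, and that
$$\beta\Delta\le\frac{\epsilon}{1800\,HL},\qquad\eta\le\frac{\beta\Delta^2}{2G^2}.$$
Then Algorithm 1 is $(\epsilon,\delta)$-differentially private for every $n\le k$. If in addition $k\ge\mathrm{diam}(\mathcal P)^2/(\eta\beta\Delta^2)$, the same holds for every $n$.

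*Proof.* See Section 4.3. ∎

The condition on $\eta$ is equivalent to $\kappa\le\theta^2$. The dimension does not appear in the theorem, and $G$ affects only the step size.

**Theorem 9.** Draw $n$ uniformly from $\{0,\dots,k-1\}$. For every $x^*\in\mathcal P$ with $\|x_0-x^*\|\le R$,
$$\mathbb Ef_D(x_n)-f_D(x^*)\le\frac{R^2}{2\eta k}+\frac{\eta G^2}2+\frac d\beta .\tag{4}$$
Suppose that a minimizer lies within distance $R$ of $x_0$, that $k\ge G^2R^2/(d\Delta^2)$, and that both displayed conditions of Theorem 8 hold with equality. Then the output is $(\epsilon,\delta)$-differentially private and
$$\mathbb Ef_D(x_n)-f_{\rm opt}\le5400\,HL\,\frac{d\Delta}{\epsilon}.$$

*Proof.* Projection is nonexpansive, so (2) gives
$$\mathbb E\|x_{t+1}-x^*\|^2\le\mathbb E\|x_t-x^*\|^2-2\eta\big(\mathbb Ef_D(x_t)-f_D(x^*)\big)+\eta^2G^2+\sigma^2d .$$
Summing over $t<k$ and dividing by $2\eta k$ yields (4). With the stated parameters, each term on the right of (4) is at most $d/\beta$. Privacy follows from Theorem 8 because $n$ is independent of the data. ∎

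**Remark 10.** One step of Algorithm 1 is a Gaussian mechanism whose sensitivity can be $\sqrt\kappa$ standard deviations. Composition therefore requires $k\kappa\lesssim1$. The right side of (4) is at least $2GR\sqrt{d/(k\kappa)}$, so composition gives nothing better than the trivial bound $GR$.

### 4.2 Stability in total variation

We begin with a single step. For databases $D,D'$, put $h=f_{D'}-f_D$ and
$$w_{D,D'}(x,x')=-\beta\big(\bar g_D(x)-\bar g_{D'}(x')\big)^T(x-x').$$

**Lemma 11.** Let $g$ come from the oracle for $D$ at $x$, and let $g'$ come from the oracle for $D'$ at $x'$. Put
$$r=\|x-x'\|/\sigma,\qquad r^+=\|(x-\eta g)-(x'-\eta g')\|/\sigma .$$
Then $r^+\le r+\sqrt\kappa$ and
$$(r^+)^2\le r^2+w_{D,D'}(x,x')+\kappa+\zeta,\tag{5}$$
where $\zeta$ has mean zero and lies in an interval of length $4\sqrt\kappa\,r$. Furthermore,
$$w_{D,D'}(x,x')\le\beta\big(h(x)-h(x')\big).\tag{6}$$

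*Proof.* Note that $\sqrt\kappa=2\eta G/\sigma=\beta G\sigma$. The first claim is the triangle inequality, and it uses only $\|g\|,\|g'\|\le G$. Expanding the square gives
$$(r^+)^2\le r^2-\beta(g-g')^T(x-x')+\kappa .$$
The middle term has mean $w_{D,D'}(x,x')$ and absolute value at most $2\sqrt\kappa\,r$, which proves (5). Finally, (2) gives
$$\bar g_D(x)^T(x-x')\ge f_D(x)-f_D(x'),\qquad\bar g_{D'}(x')^T(x'-x)\ge f_{D'}(x')-f_{D'}(x).$$
Adding these proves (6). ∎

The term $\kappa$ is the known expansion of nonsmooth steps [4]. The important feature of (6) is that the expectation of its right side depends only on the marginal laws of $x$ and $x'$, however the two points are coupled.

Let $(Y_t)$ be a target process whose step $t$ uses a vector $g_t$ and then Gaussian noise $\xi_t$. The *steered run* for $D'$ with horizon $n$ starts at a point $\tilde X_0=x'$. At step $t$ it draws $\tilde g_t$ from the oracle for $D'$ at $\tilde X_t$, before $\xi_t$ is drawn, and sets
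$$u_t=\frac{(Y_t-\eta g_t)-(\tilde X_t-\eta\tilde g_t)}{\sigma s_t},\qquad\tilde X_{t+1}=\Pi\big(\tilde X_t-\eta\tilde g_t+\sigma(\xi_t+u_t)\big),$$
where $s_t=n-t$. Under the measure $\mathbb Q$ of Lemma 7, this is an ordinary run of Algorithm 1 on $D'$.

Define $r_t$ and $r_t^+$ for the pair $(Y_t,\tilde X_t)$ as in Lemma 11. Since projection is nonexpansive,
$$\|u_t\|=\frac{r_t^+}{s_t},\qquad\frac{\|\Pi(Y_t-\eta g_t+\sigma\xi_t)-\tilde X_{t+1}\|}{\sigma}\le\Big(1-\frac1{s_t}\Big)r_t^+ .\tag{7}$$
The last bound is zero at $t=n-1$.

Write $\mu_D^n(x)$ for the law of the $n$th iterate of Algorithm 1 on $D$, started at $x$.

**Lemma 12.** For adjacent $D,D'$, all $x,x'\in\mathcal P$ and $1\le n\le k$,
$$\mathrm{TV}\big(\mu_D^n(x),\mu_{D'}^n(x')\big)\le\theta H+\sqrt{\kappa H}+\frac{\|x-x'\|}{2\sigma\sqrt n}.$$

*Proof.* Take the target $Y$ to be a run on $D$ from $x$. The shifts are bounded because $r_t\le r_0+t\sqrt\kappa$. By (7), we have $\tilde X_n=Y_n$ and
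$$\|u_t\|^2\le\frac{(r_t^+)^2}{s_t}-\frac{r_{t+1}^2}{s_{t+1}},$$
where the last fraction is read as zero for $t=n-1$. Let $\mathcal E=\mathbb E\sum_t\|u_t\|^2$. Summing and applying (5) and (6) gives
$$\mathcal E\le\frac{r_0^2}n+\sum_{t=0}^{n-1}\frac{\kappa+\beta\big(\mathbb Eh(Y_t)-\mathbb Eh(\tilde X_t)\big)}{s_t}.\tag{8}$$
By Lemma 7(a), for every $t\le n$,
$$\mathrm{TV}\big(\mathrm{law}(\tilde X_t),\mu_{D'}^t(x')\big)\le\tfrac12\sqrt{\mathcal E}.\tag{9}$$
At $t=n$, the left side is the distance that we want to bound.

First suppose $x=x'$. Let $\mathcal E^*$ be the supremum of $\mathcal E$ over all common starting points and all horizons up to $k$. It is finite by (1) and (8).

Applying (9) with horizon $t$ shows that $\mathrm{law}(Y_t)$ is within $\frac12\sqrt{\mathcal E^*}$ of $\mu_{D'}^t(x)$. Applying it with horizon $n$ shows the same for $\mathrm{law}(\tilde X_t)$. Since $|h|\le\Delta$,
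$$\big|\mathbb Eh(Y_t)-\mathbb Eh(\tilde X_t)\big|\le2\Delta\sqrt{\mathcal E^*}.$$
Substituting into (8) gives the self-bounding inequality
$$\mathcal E^*\le H\big(\kappa+2\theta\sqrt{\mathcal E^*}\big).$$
Hence $\sqrt{\mathcal E^*}\le2\theta H+\sqrt{\kappa H}$, and
$$\mathrm{TV}\big(\mu_D^n(x),\mu_{D'}^n(x)\big)\le\theta H+\tfrac12\sqrt{\kappa H}.$$

Next apply (8) and (9) with both databases equal to $D'$, so that $h=0$. This gives
$$\mathrm{TV}\big(\mu_{D'}^n(x),\mu_{D'}^n(x')\big)\le\tfrac12\sqrt{r_0^2/n+\kappa H}.$$
The triangle inequality completes the proof. ∎

### 4.3 From total variation to differential privacy

Lemma 12 has the right dependence on $\theta$, but by itself it gives only $\delta\approx\theta H$. To make $\delta$ small, we first convert it into a statement about trajectories. Call two runs *synchronous* if they use the same Gaussian vectors and independent oracle randomness.

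**Lemma 13.** Suppose $\kappa\le\theta^2$. Let $X$ and $Z$ be synchronous runs on adjacent databases, started at the same point. For $1\le n\le k$,
$$\mathbb P\Big(\max_{t\le n}\|X_t-Z_t\|\ge17\,\sigma\theta\sqrt{Hn}\Big)\le\frac18 .$$

*Proof.* See Appendix A.1. ∎

The next lemma shows that a steered run can follow a target that occasionally jumps. For a horizon $n$, define the time windows
$$W_i=\{t\ge0:\ 2^i\le n-t<2^{i+1}\},\qquad i=0,1,\dots$$

**Lemma 14.** Let $1\le n\le k$, $x'\in\mathcal P$ and $\omega,A\ge0$. Let $(Y_t)$ be an adapted process in $\mathcal P$ of the form
$$Y_{t+1}=\Pi(Y_t-\eta g_t+\sigma\xi_t)+\sigma e_{t+1},$$
where $\|g_t\|\le G$, each $\xi_t$ is a fresh standard Gaussian drawn after $g_t$, and $e_n=0$. Put $e_0=(Y_0-x')/\sigma$. Assume:

1. For $t\le n-2$, the vector $g_t$ is drawn at $Y_t$ from the oracle for a database $D_0$, and $w_{D_0,D'}\le\omega$ everywhere.
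2. With probability at least $1-\delta/3$, we have $\sum_{t\in W_i}\|e_t\|\le A\,2^{i/2}$ for all $i$.
3. $\sqrt\omega+8A+4\sqrt{\kappa HL}\le\epsilon/\sqrt{8HL}$.

Then $\mathbb P(Y_n\in S)\le e^\epsilon\mu_{D'}^n(x')(S)+\delta$ for every measurable $S$.

*Proof.* See Appendix A.2. ∎

We now represent the output on $D$ as the endpoint of a run on $D'$ with few jumps. Restarting at successive exit times to obtain an exponential tail is the classical idea behind the John–Nirenberg inequality [19].

*Proof of Theorem 8.* The case $n=0$ is trivial. Let $1\le n\le k$, and let $X$ be a run on $D$ from $x_0$.

*Construction of the target.* Divide each $W_i\setminus\{0\}$ into at most $L$ consecutive blocks of length at most $\ell_i=\lceil2^i/L\rceil$. Start $Y$ at $X_0$ and run it on $D'$, synchronously with $X$. After the step that arrives at a time $t\in W_i$, reset $Y_t$ to $X_t$ if either

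- $t$ is the last time of its block, or
- the distance between the two points is at least $17\sigma\theta\sqrt{H\ell_i}$.

These resets are the jumps $\sigma e_t$. Since $W_0=\{n-1\}$, we have $Y_{n-1}=X_{n-1}$. In the final step, let $Y$ use the same subgradient as $X$. Then $Y_n=X_n$ and $e_n=0$. By (6), condition 1 of Lemma 14 holds with $D_0=D'$ and $\omega=0$.

*Number of jumps.* Call the stretch from the start, or from a reset, to the next reset an *attempt*. Say that it *fails* if it reaches the distance threshold. An attempt in $W_i$ begins with $X=Y$ and lasts at most $\ell_i$ steps. By Lemma 13, it fails with conditional probability at most $1/8$.

Every attempt that does not fail ends a block. If $W_i$ contains more than $3L$ attempts, at least $2L$ of the first $3L$ must therefore fail. This has probability at most
$$\binom{3L}{2L}8^{-2L}\le8^{-L}.$$
There are at most $2H$ nonempty windows, and $2H\cdot8^{-L}\le\delta/3$. Outside an event of that probability, every $W_i$ contains at most $\min\{3L,2^i\}$ resets.

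*Size of jumps.* One step increases the distance by at most $\sigma\sqrt\kappa\le\sigma\theta$. Each reset in $W_i$ thus has $\|e_t\|\le18\theta\sqrt{H\ell_i}$. If $2^i\ge L$ then $\ell_i\le2^{i+1}/L$, and otherwise $\ell_i=1$. In both cases,
$$\sum_{t\in W_i\setminus\{0\}}\|e_t\|\le18\theta\sqrt{H\ell_i}\,\min\{3L,2^i\}\le77\,\theta\sqrt{HL}\;2^{i/2}.$$

*Conclusion.* Take $x'=x_0$ and $A=78\,\theta\sqrt{HL}$. Condition 2 holds, and condition 3 follows from
$$8A+4\sqrt{\kappa HL}\le628\,\theta\sqrt{HL}\le\frac{\epsilon}{\sqrt{8HL}}.$$
Lemma 14 proves the first claim.

For the second claim, let $n>k$ and apply the same argument to the last $k$ steps, with arbitrary starting points $x,x'\in\mathcal P$. The diameter condition gives $\|e_0\|\le\theta\sqrt{k/2}$. The window containing time $0$ has $2^i>k/2$, so the same $A$ still satisfies condition 2. Hence
$$\mu_D^k(x)(S)\le e^\epsilon\mu_{D'}^k(x')(S)+\delta\qquad\text{for all }x,x'\in\mathcal P.$$
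Integrating over the laws of the two runs at time $n-k$ finishes the proof. ∎

### 4.4 Private subgradient method for piecewise affine objectives

Now let $f_D$ have the form (3), with $m\ge2$. Following [17], we select a subgradient by the exponential mechanism.

> **Algorithm 2. Subgradient selection with parameter $\lambda>0$.**
>
> 1. Given $x$, draw an index $i$ with probability proportional to $\exp\big(\lambda(a_i^Tx+b_i)\big)$.
> 2. Return $a_i$.

Han, Topcu and Pappas noted that this subgradient is biased for $f_D$. It is, however, an unbiased gradient of the standard smoothing [16, 21]
$$F_D(x)=\frac1\lambda\ln\sum_{i=1}^m e^{\lambda(a_i^Tx+b_i)},\qquad f_D\le F_D\le f_D+\frac{\ln m}\lambda .$$
Thus Algorithm 2 is an oracle for $F_D$. For this oracle, the drift $w$ is of second order in $\Delta$.

**Lemma 15.** For Algorithm 2 and adjacent databases, $w_{D,D'}(x,x')\le\beta\lambda\Delta^2/4$ for all $x,x'$.

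*Proof.* Let $y_i=a_i^Tx+b_i$ and $y_i'=a_i^Tx'+b_i'$, and let $p,p'$ be the corresponding index distributions. By Pinsker's inequality,
$$\lambda(p-p')^T(y-y')=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)\ge\|p-p'\|_1^2 .$$
Therefore
$$\frac{w_{D,D'}(x,x')}{\beta}=(p-p')^T(b-b')-(p-p')^T(y-y')\le\Delta\|p-p'\|_1-\frac{\|p-p'\|_1^2}{\lambda}\le\frac{\lambda\Delta^2}4 .\qquad∎$$

**Theorem 16.** Set
$$\omega=\frac{\epsilon^2}{200HL},\qquad\beta=\frac2\Delta\sqrt{\frac{\omega d}{\ln m}},\qquad\lambda=\frac2\Delta\sqrt{\frac{\omega\ln m}d},\qquad\eta=\frac{\omega}{2\beta G^2HL}.$$
Algorithm 1, with Algorithm 2 as its oracle, is $(\epsilon,\delta)$-differentially private for every $n\le k$.

Suppose also that a minimizer lies within distance $R$ of $x_0$, that $k\ge4HL\,G^2R^2/(\Delta^2\ln m)$, and that $n$ is uniform on $\{0,\dots,k-1\}$. Then
$$\mathbb Ef_D(x_n)-f_{\rm opt}\le29\sqrt{HL}\;\frac{\Delta\sqrt{d\ln m}}\epsilon .$$

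*Proof.* Apply Lemma 14 with $Y$ equal to the run on $D$, $x'=x_0$, $D_0=D$ and $A=0$. Condition 1 follows from Lemma 15, since $\beta\lambda\Delta^2/4=\omega$. Since $\kappa HL=\omega$, the left side of condition 3 is $5\sqrt\omega=\epsilon/\sqrt{8HL}$. This proves privacy.

For suboptimality, apply (4) to $F_D$, taking $x^*$ to be the minimizer of $f_D$. Each of the three terms is at most $d/\beta$. The smoothing error $(\ln m)/\lambda$ equals $d/\beta$. The total is at most $4d/\beta=2\Delta\sqrt{d\ln m/\omega}$. ∎

Each call to Algorithm 2 has privacy parameter $2\lambda\Delta$. In [17] this parameter must be $\epsilon/k$. In Theorem 16 it is of order $\epsilon\sqrt{\ln m/(dHL)}$, which hardly depends on $k$.

## 5 Optimality and discussion

The following lower bound shows that the rates above are nearly optimal. Its proof combines known reconstruction and tracing arguments [8, 11, 13], and we include it for completeness.

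**Theorem 17.** Let $m\ge2d$, $\epsilon\le1/16$ and $\delta\le\epsilon/\sqrt d$. Suppose $\mathcal P$ contains the cube $[-d\Delta/\epsilon^2,d\Delta/\epsilon^2]^d$, and put $\ell=\min\{d,\lfloor\log_2(m/d)\rfloor\}$. There are slopes $a_1,\dots,a_m$ such that every $(\epsilon,\delta)$-differentially private mechanism for (3) has, on some database, expected suboptimality at least
$$\frac{\Delta\sqrt{d\ell}}{512\,\epsilon}.$$

*Proof.* See Appendix A.3. ∎

Taking $m\ge d\,2^d$ shows that Theorem 9 is optimal up to a factor $O(HL)$. For any fixed $c>0$ and $2d^{1+c}\le m\le d\,2^d$, Theorem 16 is optimal up to a factor $O(\sqrt{HL})$. The table compares the bounds, with constants omitted.

| Mechanism | Objectives | Privacy | Suboptimality |
|---|---|---|---|
| Method of [17], with the best $k$ | piecewise affine | $(\epsilon,0)$ | $(G^2R^2\Delta\ln m/\epsilon)^{1/3}$ |
| Exact exponential mechanism [5, 20] | convex | $(\epsilon,0)$ | $d\Delta/\epsilon$ |
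| Theorem 9 | convex | $(\epsilon,\delta)$ | $HL\,d\Delta/\epsilon$ |
| Theorem 16 | piecewise affine | $(\epsilon,\delta)$ | $\sqrt{HL\,d\ln m}\;\Delta/\epsilon$ |

The new bounds are linear in $\Delta$ up to logarithmic factors, and $G$ and $R$ enter only through $\ln k$. Bounds with no polynomial dependence on the dimension, such as the first row and those of [18], remain preferable when $d$ is very large.

The step-size restriction in Theorem 8 is also necessary up to logarithmic factors. On $\mathcal P=\mathbb R$, compare $G|x|$ with $G|x-\Delta/G|$, starting midway between their minimizers. The two first iterates are Gaussians whose means are $\sqrt\kappa$ standard deviations apart. For small $\epsilon$ and $\delta$, privacy at every $n$ therefore forces $\sqrt\kappa=O(\epsilon+\delta)$.

## 6 Conclusions

For convex objectives, low sensitivity of the function values is enough to make the last iterate of the noisy subgradient method differentially private. The privacy loss and the suboptimality match those of the exponential mechanism up to logarithmic factors, and the proof never requires the iterates to approach a stationary distribution. For piecewise affine objectives, selecting subgradients by the exponential mechanism replaces the factor $d$ by $\sqrt{d\ln m}$.

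The guarantees require $\delta>0$ and added Gaussian noise, so they concern a modification of the algorithm tested in [17]. The constants have not been optimized. It remains open whether the factor $\ln k$ in Theorem 8 is necessary.

## A Proofs

### A.1 Proof of Lemma 13

Let $X$ run on $D$ and $Z$ on $D'$. Put
$$r_t=\|X_t-Z_t\|/\sigma,\qquad q_t=\beta\big(h(X_t)-h(Z_t)\big).$$

First allow the two runs to start at an arbitrary distance $\sigma r$. Since $h$ is $2G$-Lipschitz,
$$|q_0|\le2\sqrt\kappa\,r\le2\theta r .$$
For $1\le t\le k$, Lemma 12 and $\kappa\le\theta^2$ give
$$|\mathbb Eq_t|\le2\theta\Big(2\theta H+\frac r{2\sqrt t}\Big).$$
Hence, for every $n'\le n$,
$$\begin{aligned}\Big|\mathbb E\sum_{t<n'}q_t\Big|&\le4\theta^2Hn+2\theta r\big(1+\sqrt{n-1}\big)\\&\le4\theta^2Hn+2\theta r\sqrt{2n}\\&\le8\theta^2Hn+\frac{r^2}2 .\end{aligned}\tag{10}$$

Now let the runs start at the same point. Let $\tau$ be the first time at which $r_t\ge17\theta\sqrt{Hn}$, or $n$ if that is earlier. The variable $r_\tau$ is bounded by $n\sqrt\kappa$. The common noise and the projection give $r_{t+1}\le r_t^+$. By (5), (6) and optional stopping,
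$$\mathbb Er_\tau^2\le\kappa n+\mathbb E\sum_{t<n}q_t-\mathbb E\sum_{\tau\le t<n}q_t .$$
Apply (10) to the first sum with $r=0$. By the Markov property, (10) also applies to the second sum conditionally on the history up to $\tau$, with $r=r_\tau$. Thus
$$\mathbb Er_\tau^2\le17\theta^2Hn+\tfrac12\mathbb Er_\tau^2,$$
so $\mathbb Er_\tau^2\le34\theta^2Hn$. By Markov's inequality, the threshold is reached with probability at most $34/17^2<1/8$. ∎

### A.2 Proof of Lemma 14

Construct the steered run for $D'$ from $x'$, with target $Y$ and horizon $n$. Define
$$v_t=\frac{r_t}{\sqrt{s_t}},\qquad B=\sqrt{\omega+\kappa}+2\sqrt{\kappa HL}+8A .$$
Let $\tau$ be the first $t\le n-1$ with $v_t>B$, and let $\tau=\infty$ if there is none. Modify the construction by setting $u_t=0$ for $t\ge\tau$.

*Cost of steering.* For $t<\tau$,
$$\|u_t\|\le\frac{r_t+\sqrt\kappa}{s_t}\le\frac{B+\sqrt\kappa}{\sqrt{s_t}}.$$
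Condition 3 therefore gives, surely,
$$\sum_t\|u_t\|^2\le(B+\sqrt\kappa)^2H\le\frac{\epsilon^2}{8L}.$$
If $\tau=\infty$, then (7) and $e_n=0$ give $\tilde X_n=Y_n$. By Lemma 7(b),
$$\mathbb P(Y_n\in S)\le e^\epsilon\mu_{D'}^n(x')(S)+e^{-L}+\mathbb P(\tau<\infty).$$
Since $e^{-L}\le\delta/6$, it suffices to prove $\mathbb P(\tau<\infty)\le\delta/3+e^{-L}$.

*Oracle fluctuations.* Let $\zeta_j$ be the term in (5) at step $j$. For $t\le n-1$, put
$$M_t=\sum_{j<\min\{t,\tau\}}\frac{\zeta_j}{s_j^2}.$$
The $j$th summand is a martingale difference that lies in an interval of length at most $4\sqrt\kappa\,Bs_j^{-3/2}$. The squares of these lengths, over $j<t$, sum to at most $8\kappa B^2/s_t^2$. By Lemma 6 and a union bound,
$$s_tM_t\le2B\sqrt{\kappa HL}\qquad\text{for all }t\le n-1,\tag{11}$$
except with probability at most $ke^{-HL}\le e^{-L}$.

*No exit on the good event.* Assume that (11) and the jump bounds in condition 2 hold. Suppose, for a contradiction, that $\tau<\infty$. Put $z_t=r_t/s_t$. For $1\le t\le\tau$, (7) gives
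$$z_t\le\frac{r_{t-1}^+}{s_{t-1}}+\frac{\|e_t\|}{s_t}.$$
For nonnegative numbers, $z\le a+c$ implies $z^2\le a^2+2zc$. Together with (5) and condition 1, this yields
$$z_t^2\le z_{t-1}^2+\frac{\omega+\kappa+\zeta_{t-1}}{s_{t-1}^2}+\frac{2z_t\|e_t\|}{s_t}.$$
Also $z_0^2\le2z_0\|e_0\|/s_0$, because $r_0=\|e_0\|$.

Sum these inequalities up to $\tau$ and multiply by $s_\tau$. Using $\sum_{s>s_\tau}s^{-2}\le1/s_\tau$ and $z_t\le v_\tau/\sqrt{s_t}$ for $t\le\tau$, we obtain
$$v_\tau^2\le\omega+\kappa+s_\tau M_\tau+2v_\tau s_\tau\sum_{t\le\tau}\frac{\|e_t\|}{s_t^{3/2}} .$$
If $\tau\in W_{i_0}$, the last sum is at most
$$\sum_{i\ge i_0}A\,2^{-i}=2A\,2^{-i_0}\le\frac{4A}{s_\tau}.$$
Consequently,
$$v_\tau^2\le\omega+\kappa+2B\sqrt{\kappa HL}+8Av_\tau .$$
Dividing by $v_\tau>B\ge\sqrt{\omega+\kappa}$ gives $v_\tau\le B$, a contradiction. ∎

### A.3 Proof of Theorem 17

Let $q=\lfloor d/\ell\rfloor$, and arrange $q\ell$ of the coordinates of $x$ as a $q\times\ell$ matrix. For a matrix $z$ of the same size, define
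$$f(x)=\max_{j\le q}\sum_{l=1}^{\ell}|x_{jl}-z_{jl}| .$$
This is a maximum of $q2^\ell\le m$ affine functions whose slopes do not depend on $z$. Repeat pieces if necessary to obtain exactly $m$.

Put $N=\lfloor q/(256\epsilon^2)\rfloor\ge1$. Let column $l$ of $z$ be
$$\frac\Delta2\sum_{i=1}^NV_{il},$$
where the $V_{il}$ are independent and uniform on $\{-1,1\}^q$. The point $z$, padded with zeros, lies in $\mathcal P$, so $f_{\rm opt}=0$. Resampling one vector $V_{il}$ changes every offset by at most $\Delta$ and hence produces an adjacent database.

Let $x$ be the output of the mechanism. Let $y_l\in\{-1,1\}^q$ be the sign vector of its $l$th column, with $\operatorname{sign}(0)=1$. Put $T=y_l^TV_{il}$. Define $T'$ in the same way, using the original $V_{il}$ but the output on a database in which $V_{il}$ has been resampled. That output is independent of $V_{il}$, so $\mathbb ET'=0$ and $\mathbb E|T'|\le\sqrt q$.

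Condition on both databases, and apply differential privacy to the positive and negative parts of $T$, which lie in $[0,q]$. Averaging gives
$$\mathbb ET\le\frac{e^\epsilon-e^{-\epsilon}}2\,\mathbb E|T'|+2\delta q\le4\epsilon\sqrt q .$$

For real $x$ and $z$, we have $|x-z|\ge\frac12\big(|z|-\operatorname{sign}(x)\,z\big)$. By Khintchine's inequality, a sum of $N$ independent signs has expected absolute value at least $\sqrt N/2$. Bounding the maximum over rows from below by their average gives
$$\mathbb Ef(x)\ge\frac{\ell\Delta}4\Big(\frac{\sqrt N}2-\frac{4N\epsilon}{\sqrt q}\Big)\ge\frac{\ell\Delta\sqrt N}{16}.$$
Finally, $N\ge q/(512\epsilon^2)$ and $q\ge d/(2\ell)$, so $\mathbb Ef(x)\ge\Delta\sqrt{d\ell}/(512\epsilon)$. Some database in the support of the construction attains at least this average. ∎
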